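# The Round Complexity of Sign-regularized Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-regularized multi-task learning (SRML) places tasks on a chain and charges a price $c$ when neighboring tasks give a feature opposite signs. Torres et al. seek a Nash point of this nonconvex model by ADMM and state a rate of $o(1/k)$ for its squared steps. We determine how far such a guarantee can be improved by any method in which tasks communicate with their neighbors, uniformly in the number of tasks. Let $\lambda$ be the ridge weight, $L$ the smoothness of a loss plus its ridge term, and $\Delta$ the total excess loss of the zero model. For $2\lambda<c\le L$, the optimal squared Nash residual after $R$ rounds is $\Theta(c\Delta/R^3)$. For $c>L$, a stronger nonconvex penalty makes the problem easier, and the optimal residual decays geometrically. One formula gives the number of rounds for every $c>2\lambda$, up to absolute constants. The lower bounds hold for randomized algorithms on least squares with one feature. The matching method handles smooth convex losses in any dimension, using unrestricted messages and local computation.

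## 1 Introduction

Related prediction tasks often agree on the direction of an effect while disagreeing on its size. The SRML model of Torres et al. [1] exploits this by asking consecutive tasks to agree in sign, with slack available at price $c$. Their algorithm is a multi-convex ADMM [2] in which each task is updated from its own data and its two neighbors. It aims at a Nash point, where no task can improve the objective alone. Theorem 4 of [1] states a rate of $o(1/k)$ and gives no lower bound.

Earlier work suggests that $1/k$ is the limit for a squared residual. It is optimal for first-order methods on smooth nonconvex functions [3], even for quadratics over a known polytope [4], and for a class of distributed first-order methods [5]. These results restrict how an algorithm accesses the objective. Other analyses of communication and locality assume convexity [6, 7, 8] or a nondegenerate solution [9]. The closest work with unrestricted algorithms is by Balliu et al. [10], who solve discrete local potential problems on bounded-degree graphs in polylogarithmically many rounds. We know of no earlier result that determines the dependence on accuracy for a continuous nonconvex chain.

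Three difficulties arise. **1) Nash points are not unique.** A lower bound must exclude all approximate equilibria, including unstable ones. **2) Local solutions cannot be averaged.** Without convexity, two pieces of the chain may settle into incompatible patterns, and interpolating between them need not preserve stationarity. **3) The price $c$ has two effects.** Raising it strengthens the interaction, but also lets a task resist its neighbors more easily.

The contributions are as follows.

- **A lower bound for all neighbor-to-neighbor methods.** For $2\lambda<c\le L$, no method beats squared residual of order $c\Delta/R^3$. The bound also covers $R$ left-to-right sweeps, as performed by the ADMM of [1].
- **A matching method.** We join optimal pieces of a nonconvex chain while losing only $O(c\Delta/R^3)$. Accuracy $\epsilon$ therefore takes $\Theta(\epsilon^{-2/3})$ rounds in this range.
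- **A sharp transition at $c=L$.** When $L\ge4\lambda$, the exponent $2/3$ holds throughout $\lambda<c\le L$. For every $c>L$, logarithmically many rounds are necessary and sufficient.

The results concern communication. The matching method solves nonconvex subproblems exactly, and we make no claim about its running time.

## 2 Nash Points of SRML

There are $T$ tasks with weights $w_t\in\mathbb R^d$. Each loss $\mathcal L_t$ is convex and nonnegative, and its gradient is $H$-Lipschitz, with $H>0$. We allow both regularizers used in [1]:
$$f_t(w)=\mathcal L_t(w)+\lambda\|w\|^2+\lambda_1\|w\|_1,\qquad \lambda,\lambda_1\ge0 .$$
Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. For $c>0$, eliminating the slack variables gives
$$F(w)=\sum_{t=1}^T f_t(w_t)+\sum_{t=1}^{T-1}P(w_t,w_{t+1}),\qquad P(w,w')=c\sum_{j=1}^d(-w_jw'_j)_+ .$$

Let $\Delta_t=f_t(0)-\inf f_t$. An *instance* is a choice of $T$, $d$ and losses with $\sum_t\Delta_t\le\Delta$. For example, $\Delta=F(0)$ is always a valid bound. Throughout,
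$$L=H+2\lambda,\qquad h=\min(c,L),\qquad \kappa=c/h\ge1 .$$

**Definition 1 (Nash residual).** The function $F$ is convex in each block $w_t$. Set
$$r_t(w)=\operatorname{dist}\big(0,\partial_{w_t}F(w)\big),\qquad \operatorname{res}(w)^2=\sum_t r_t(w)^2 .$$

Thus $\operatorname{res}(w)=0$ exactly when every task best responds to its neighbors. For $\lambda_1=0$, the primal and dual residuals of ADMM bound this quantity (Section B.4).

**Definition 2 (Rounds and sweeps).** In an *$R$-round algorithm*, the output $w_t$ is any function of $t,T,d$, the parameters, a shared random seed, and the losses of tasks $t-R,\dots,t+R$. In an *$R$-sweep algorithm*, it may use the losses of all tasks $1,\dots,t+R$.

The first is Linial's LOCAL model [11]. The second contains the first. It also contains $R$ iterations of Algorithm 1 of [1] from a data-independent start, because an iteration moves information at most one position to the left.

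## 3 Optimization Method

Setting $w_t=0$ cuts the chain and raises $F$ by at most $\Delta_t$. Cutting at the cheapest task of each of several disjoint windows of length $m$ therefore costs at most $\Delta/m$, as in Baker's shifting technique [12]. The difficulty is to bring the cut tasks back to equilibrium without disturbing distant tasks.

We first make the penalty smooth in a new variable. Define $\hat w_t\in\mathbb R^{2d}$ as $((w_t)_+,(w_t)_-)$ for even $t$ and as $-((w_t)_-,(w_t)_+)$ for odd $t$. This map is 1-Lipschitz, and $P(w_t,w_{t+1})=-c\langle\hat w_t,\hat w_{t+1}\rangle$. With
$$S(z,x)=c\|z-x\|^2-\tfrac c2\|x\|^2,$$
expanding the squares gives
$$S(z,\hat w_t)+S(z,\hat w_{t+1})=P(w_t,w_{t+1})+\tfrac c2\|2z-\hat w_t-\hat w_{t+1}\|^2. \tag{1}$$
We call $z$ a *midpoint* of the link and $\xi=2z-\hat w_t-\hat w_{t+1}$ its *defect*.

The method then uses two sets of weights.

1. Far from a cut, it subtracts dynamic-programming value functions to obtain nonnegative reduced costs. It gives these costs weights that grow from $1$ to $m^2$. This forces the disturbance to die out and gains a factor $m^{-2}$.
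2. Near a cut, when $c>L$, it discounts the tasks geometrically. Minimizers use no slack there, so the discount creates no residual. This gains a factor $\kappa^{-m}$.

Reduced costs and discounting are familiar from shortest paths and weak KAM theory [13, 14], and we borrow those ideas. Section A gives the full algorithm.

## 4 Theoretical Analysis

### 4.1 Lower Bounds

**Theorem 1 (Lower bound).** Let $c>2\lambda$, $R\ge0$ and $T\ge R+3$. For every randomized $R$-sweep algorithm there is a least-squares instance, with one feature and one sample per task, on which
$$\operatorname{res}(w)^2>\frac{h\Delta}{(2R+4)^3\,\kappa^{2R+4}}$$
with probability at least $1/2$.

*Proof.* See Section B.1.

The proof uses two instances that differ in a single label. That label determines the sign of a distant weight in every approximate Nash point. A second construction extends the cubic bound to smaller prices.

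**Theorem 2 (Lower bound for small prices).** Let $\lambda<c\le L/2$, and let $K\ge3$ be an odd integer with $c(2-1/K)>2\lambda$. For every randomized $R$-sweep algorithm there is a one-feature least-squares instance with $T=(R+4)K-1$ on which
$$\operatorname{res}(w)^2>\frac{c\Delta}{3600\,K^5(R+2)^3}$$
with probability at least $1/2$.

*Proof.* See Section B.2.

### 4.2 Convergence Analysis

**Theorem 3 (Matching rate).** For every $c>0$ and integer $m\ge1$, the deterministic algorithm of Section A uses at most $11m$ rounds. On every instance it returns $w$ with
$$\operatorname{res}(w)^2\le\frac{81\,c\Delta}{m^3\kappa^m}.$$
If $c\le L$ and $\lambda+\lambda_1>0$, the same output satisfies $F(w)-\min F\le\Delta/m$.

*Proof.* See Section B.3.

### 4.3 Round complexity analysis

Let $R^*(\epsilon)$ be the least $R$ for which some randomized $R$-round algorithm achieves $\operatorname{res}(w)\le\epsilon$ with probability at least $2/3$ on every instance.

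**Theorem 4 (Round complexity).** Let $c>2\lambda$, and let $N_\epsilon$ be the least positive integer $N$ with $N^3\kappa^N\ge h\Delta/\epsilon^2$. Then
$$\tfrac12N_\epsilon-2\ \le\ R^*(\epsilon)\ \le\ 55N_\epsilon .$$

*Proof.* Theorem 1 forces $2R^*(\epsilon)+4\ge N_\epsilon$. For the upper bound, take $m=5N_\epsilon$ in Theorem 3 and use $c=h\kappa$. ∎

Suppose $L\ge4\lambda$, so that Theorems 1 and 2 together cover every $c>\lambda$. As $\epsilon\to0$ with the other parameters fixed, we obtain the following picture.

| Price of slack | Rounds |
|---|---|
| $c<\lambda$ | $O(\log(1/\epsilon))$ |
| $\lambda<c\le L$ | $\Theta\big((c\Delta/\epsilon^2)^{1/3}\big)$ |
| $L<c<\infty$ | $\Theta\big(\log(L\Delta/\epsilon^2)/\log(c/L)\big)$ |
| No slack allowed (minima attained) | at most $1$ |

The constants in the two middle rows are absolute when $c>2\lambda$. The first and last rows are elementary (Section B.4).

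Three conclusions follow. 1) Throughout $\lambda<c\le L$, no modification of the ADMM that keeps its communication pattern converges linearly, uniformly in $T$. 2) Communication does not explain the rate $1/k$, since it permits $1/k^3$. 3) Slack, introduced in [1] for robustness, is what forces long-range coordination.

## 5 Conclusions

We determined the round complexity of approximate Nash points of SRML, up to absolute constants, for all $c>2\lambda$. It has exponent $2/3$ up to $c=L$ and is logarithmic beyond that point. We did not determine it at $c=\lambda$, or for $L/2<c\le2\lambda$, a range that is empty unless $H<2\lambda$. We also leave open what is achievable when messages are short or local computation must take polynomial time.

---

# Supplementary Materials

## A Optimization Method

Ties are broken by a fixed rule throughout.

**Step 0: Preparation.** Subtract constants so that $\inf f_t=0$ and $f_t(0)=\Delta_t$.

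If $\lambda+\lambda_1>0$, put $\eta=0$. Otherwise fix $\eta>0$ with $4\eta\le cm^{-3}\kappa^{-m}$ and, if $\kappa>1$, with
$$(L+2\eta)\sqrt\kappa<c. \tag{2}$$
This is possible because $c=L\kappa$ when $\kappa>1$. In that case (2) also holds for $\eta=0$.

Add $\eta\|w\|^2$ to each $f_t$. Every $f_t$ is now nonnegative and coercive, and $f_t(0)=\Delta_t$. Extend the chain to $\mathbb Z$ by dummy tasks whose weights are fixed at zero and whose cost is zero.

**Step 1: Cuts.** In each window $\{5mj+1,\dots,5mj+m\}$, $j\in\mathbb Z$, choose a task with least $\Delta_t$ as a *cut*. Then
$$\sum_{t\text{ a cut}}\Delta_t\le\Delta/m. \tag{3}$$

At least $4m$ tasks lie strictly between consecutive cuts. Split them into two consecutive *arms*, each of length at least $2m$. A cut and its two adjacent arms form a *cell*.

Within an arm, number the tasks $1,\dots,n$ outward from the cut, which has number $0$. The hats still use the original parity. Put $b=n-m+1\ge m+1$ and
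$$\theta_i=\kappa^{\min(i-m,0)}\quad(0\le i\le n),\qquad \omega_i=\frac{m^2}{(n+1-i)^2}\quad(b\le i\le n).$$
For $b\le i\le n$, place a midpoint $z_i$ on the link leading outward from task $i$. The last one, $z_n$, is shared with the facing arm of the next cell.

**Step 2: Value functions.** For $b\le i\le n$ define
$$C_i(w_1,\dots,w_i)=\sum_{s=1}^i\theta_sf_s(w_s)+\sum_{s=1}^{i-1}\theta_sP(w_s,w_{s+1}),$$
$$U_i(z)=\min_{w_1,\dots,w_i}\big\{C_i(w_1,\dots,w_i)+S(z,\hat w_i)\big\}.$$
The minimum is attained, by coercivity and the bound $S(z,\cdot)\ge-c\|z\|^2$. The function $U_i(z)-c\|z\|^2$ is finite and concave, so $U_i$ is continuous.

**Step 3: Shared midpoints.** Mark the facing arm by primes. Freeze $z_n$ at a minimizer of $U_n+U'_{n'}$. By (1), a minimizer exists, and the minimum equals
$$\mu=\min_{w,w'}\big\{C_n(w)+C'_{n'}(w')+P(w_n,w'_{n'})\big\}. \tag{4}$$

**Step 4: Cells.** Define the reduced costs
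$$D_b=C_b(w_1,\dots,w_b)+S(z_b,\hat w_b)-U_b(z_b)$$
and, for $b<i\le n$,
$$D_i=U_{i-1}(z_{i-1})+S(z_{i-1},\hat w_i)+f_i(w_i)+S(z_i,\hat w_i)-U_i(z_i).$$
Each cell minimizes
$$\Psi=\theta_0\Big[f_0(w_0)+\sum_{\text{both arms}}P(w_0,w_1)\Big]+\sum_{\text{both arms}}\ \sum_{i=b}^n\omega_iD_i$$
over its task weights and unfrozen midpoints. It outputs the task weights. Lemma 3 shows that a minimizer exists.

The cell of window $j$ lies among tasks $5m(j-1)+1,\dots,5m(j+1)+m$ and uses only their losses. Hence $11m$ rounds suffice.

## B Theoretical Analysis

### B.1 Theorem 1 Proof

Take $d=1$ and put $x_t=(-1)^tw_t$. The penalty becomes $c(x_tx_{t+1})_+$.

Given $h_t\in(2\lambda,L]$ and $\beta_t\ge0$, give task $t$ one sample with feature value $\sqrt{h_t/2-\lambda}$. Its squared loss has curvature $h_t-2\lambda\le H$. Choose its label so that, up to a constant,
$$f_t=\tfrac{h_t}2x_t^2-\beta_tx_t+2\lambda_1(x_t)_- .$$
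Then $\Delta_t=\beta_t^2/(2h_t)$.

**Lemma 1.** Let $p_t=(x_t)_+$, $p_0=p_{T+1}=0$, and
$$G_t=h_tp_t+c(p_{t-1}+p_{t+1})-\beta_t .$$
If $\operatorname{res}(w)\le\epsilon$, then $G_t\ge-\epsilon$ for every $t$, and $G_t\le\epsilon$ whenever $p_t>0$.

*Proof.* If $x_t>0$, then $G_t$ is the derivative of $F$ in $x_t$. If $x_t\le0$, it is the right derivative at zero, which by convexity bounds every subgradient at $x_t$ from above. ∎

These are the approximate equilibrium conditions of a network game with strategic substitutes [15]. The next lemma forces such an equilibrium to 2-color the path. This lets us use the classical parity obstruction [11].

**Lemma 2.** Let $\kappa\ge1$, $\delta>0$ and $N\ge1$. Put $\ell_t=4\delta t\kappa^t$ for $0\le t\le N$, and $\ell_t=0$ for $t>N$. Let $p_0=0$ and $p_1,\dots,p_{N+2}\ge0$. Suppose that, for $1\le t\le N+1$,
$$g_t=p_t+\kappa(p_{t-1}+p_{t+1})-\ell_t$$
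satisfies $g_t\ge-\delta$, and $g_t\le\delta$ whenever $p_t>0$. Then $p_1>0$ if and only if $N$ is odd.

*Proof.* The hypotheses give $p_t\le\ell_t+\delta$ for $0\le t\le N+1$. Also $\ell_t-\kappa\ell_{t-1}\ge4\kappa\delta$ for $1\le t\le N$.

If $p_{N+1}>0$, then $p_N+\kappa p_{N+1}\le\kappa(p_{N+1}+\kappa p_N)\le\kappa\delta$. Hence
$$g_N\le\kappa\delta+\kappa(\ell_{N-1}+\delta)-\ell_N<-\delta,$$
a contradiction. So $p_{N+1}=0$.

Now let $1\le t\le N$ and $p_{t+1}=0$. If $p_{t-1}>0$, then
$$g_t\le\kappa(p_{t-1}+\kappa p_t)-\ell_t\le\kappa(\ell_{t-1}+\delta)-\ell_t<-\delta,$$
again a contradiction. Thus $p_{t-1}=0$ and $p_t\ge\ell_t-\delta>0$. Apply this with $t=N,N-2,\dots$. ∎

To prove Theorem 1, take $h_t=h$ and $\beta_t=h\ell_t$, with $N=R+1$ or $N=R+2$. In both cases
$$\sum_t\Delta_t=\frac h2\sum_t\ell_t^2\le h\delta^2(2R+4)^3\kappa^{2R+4}.$$
Choose $\delta$ so that the right side equals $\Delta$.

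By Lemmas 1 and 2, an output with $\operatorname{res}(w)\le h\delta$ has $x_1>0$ exactly when $N$ is odd. The two instances differ only in the label of task $R+2$, so an $R$-sweep algorithm gives $x_1$ the same distribution on both. On one of them, $\operatorname{res}(w)^2>h^2\delta^2$ with probability at least $1/2$. ∎

### B.2 Theorem 2 Proof

We simulate each link of the previous construction by $K$ links. For $e>0$, put
$$M=R+2,\qquad \delta=3K^2e,\qquad B=(4M+2)\delta .$$
Take $\ell_i$ from Lemma 2, with $\kappa=1$ and $N\in\{M-1,M\}$.

Call position $iK$ *gate $i$*. Gates $0$ and $M+2$ are the boundary positions $0$ and $T+1$. Set $h_t=c(2-1/K)$ and $\bar p_t=0$ at gates. Set $h_t=2c$ and $\bar p_t=B$ elsewhere. All these curvatures lie in $(2\lambda,L]$. Let
$$\beta_t=h_t\bar p_t+c(\bar p_{t-1}+\bar p_{t+1})+\begin{cases}c\ell_i/K,&t=iK,\\0,&\text{otherwise.}\end{cases}$$
We have $\beta_t\le4cB$, $h_t\ge c$, $B\le15MK^2e$ and $T\le2MK$. Therefore
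$$\sum_t\Delta_t\le8cB^2T\le3600\,cK^5M^3e^2 .$$
Choose $e$ so that the right side equals $\Delta$.

Suppose $\operatorname{res}(w)\le ce$, and write $a_i=p_{iK}$. Consider the segment between two consecutive gates. Number its positions $0,\dots,K$ from either end, and call the gate values $a$ and $a'$ in that order. Put
$$v_j=(-1)^j(p_j-\bar p_j),\qquad \tau_j=v_j-v_{j+1}.$$
Then $v_0=a$, $v_K=-a'$, and $\tau_j-\tau_{j-1}=(-1)^jG_j/c$ for $0<j<K$.

Call an interior position a *contact* if $p_j=0$. By Lemma 1,
$$\tau_j-\tau_{j-1}\le e\quad\text{unless $j$ is an even contact.} \tag{5}$$
At gate $i$, $1\le i\le M+1$, number both adjacent segments away from the gate. Then
$$G_{iK}/c=\tau_0^{\rm left}+\tau_0^{\rm right}-(a_i+\ell_i)/K. \tag{6}$$

*The gate values are bounded.* Let $j^*$ be the first even contact of a segment, or $K$ if there is none. Then $v_{j^*}\le0$, so (5) gives
$$a\le\sum_{j<j^*}\tau_j\le j^*(\tau_0+Ke).$$
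Hence $\tau_0\ge a/K-Ke$. If $a_i>0$, then (6) and $G_{iK}\le ce$ give $a_i\le\ell_i+3K^2e$. So every $a_i\le B-\delta$.

*There are no contacts.* Suppose $j$ is a contact. Since $K$ is odd, we may choose the direction of numbering so that $j$ is odd. Then $v_j=B$. On each side of $j$, take the nearest even contact or endpoint of the segment. At these two positions $v\le B-\delta$. Between them, the second differences of $v$ are at least $-e$ by (5). Thus $v_j\le B-\delta+K^2e/8<B$, a contradiction.

*The gates satisfy Lemma 2.* Without contacts, $|\tau_j-\tau_{j-1}|\le e$ throughout each segment. Since $\sum_j\tau_j=a+a'$, we get $|\tau_0-(a+a')/K|\le Ke$. By (6),
$$\big|KG_{iK}/c-(a_{i-1}+a_i+a_{i+1}-\ell_i)\big|\le2K^2e .$$
Lemma 1 now shows that $(a_i)$ satisfies the hypotheses of Lemma 2 with tolerance $\delta$. So $x_K>0$ exactly when $N$ is odd.

The two instances differ only at task $MK>K+R$. As before, on one of them $\operatorname{res}(w)^2>c^2e^2$ with probability at least $1/2$. ∎

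### B.3 Convergence Analysis

Until the final step, $F$ and $r_t$ refer to the losses as modified in Step 0.

**Lemma 3.** All $D_i$ are nonnegative. The function $\Psi$ attains its minimum, and this minimum is at most $\kappa^{-m}\Delta_0$, where $\Delta_0$ belongs to the cut of the cell.

*Proof.* By definition, $D_b\ge0$. For $i>b$, let $\bar w=(\bar w_1,\dots,\bar w_{i-1})$ attain $U_{i-1}(z_{i-1})$, and put
$$\bar\xi_{i-1}=2z_{i-1}-\hat{\bar w}_{i-1}-\hat w_i .$$
Since $\theta_{i-1}=\theta_i=1$, identity (1) gives
$$D_i=\tfrac c2\|\bar\xi_{i-1}\|^2+\big[C_i(\bar w,w_i)+S(z_i,\hat w_i)-U_i(z_i)\big]. \tag{7}$$
Both terms are nonnegative.

Consider a sublevel set of the continuous function $\Psi$. If $z_i$ is bounded on it, then (7) and coercivity bound $\bar w$, $w_i$ and $\bar\xi_{i-1}$, and hence $z_{i-1}$. Start from the frozen $z_n$ and proceed inward. Finally, $D_b$ bounds $w_1,\dots,w_b$, and $f_0$ bounds $w_0$. So sublevel sets are compact.

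For the upper bound, take $w_0=0$. On each arm, take weights attaining $U_n(z_n)$ and choose the unfrozen midpoints to have zero defect. The sum $\sum_iD_i$ telescopes to zero, so every $D_i$ vanishes. Then $\Psi=\theta_0\Delta_0$. ∎

From now on, all variables take the values computed by the algorithm.

**Lemma 4.** The tasks numbered $0\le i<b$ have $r_i=0$.

*Proof.* We first show that $P(w_{i-1},w_i)=0$ when $\kappa>1$ and $1\le i\le m$. Suppose $w_{i-1,j}w_{i,j}<0$. Add $\sqrt\kappa\,s$ to the first coordinate and $s$ to the second, with $s$ small enough to preserve their signs.

Neither task touches a midpoint, since $b>m$. Their $\ell_1$ terms and their other penalty terms are affine in $s$. The smooth parts have curvature at most $L+2\eta$, and $\theta_i=\kappa\theta_{i-1}$. Using $\omega_b=1$ and (2), we obtain
$$\Psi(s)+\Psi(-s)-2\Psi(0)\le2\theta_{i-1}\sqrt\kappa\,\big((L+2\eta)\sqrt\kappa-c\big)s^2<0$$
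for $s\ne0$. This contradicts minimality.

The cut task best responds, because all terms containing it have the same weight $\theta_0$. For $1\le i<b$, the vector $w_i$ minimizes
$$f_i(\cdot)+\frac{\theta_{i-1}}{\theta_i}P(w_{i-1},\cdot)+P(\cdot,w_{i+1}).$$
If the ratio is less than one, the penalty it multiplies is nonnegative and vanishes at $w_i$. Raising the ratio to one therefore leaves $w_i$ a minimizer. ∎

**Lemma 5.** Summing over all links that have a midpoint,
$$\frac c2\sum\|\xi\|^2\le\frac{10}{m^2}\sum_{\rm cells}\Psi .$$

*Proof.* Let $b\le i<n$. The terms of $\Psi$ that depend on $z=z_i$ are
$$\omega_iS(z,\hat w_i)+\omega_{i+1}S(z,\hat w_{i+1})+(\omega_{i+1}-\omega_i)U_i(z).$$
Let $\bar w$ attain $U_i(z_i)$. Then $U_i(z)\le C_i(\bar w)+S(z,\hat{\bar w}_i)$, with equality at $z_i$. Since $\omega_{i+1}>\omega_i$, the point $z_i$ remains a minimizer when $U_i$ is replaced by this quadratic majorant. Differentiating gives
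$$\omega_i\xi_i+(\omega_{i+1}-\omega_i)\bar\xi_i=0 .$$
With $j=n-i\ge1$,
$$\frac{\omega_{i+1}}{\omega_i}-1=\frac{2j+1}{j^2}\le\frac3j=\frac{3\sqrt{\omega_{i+1}}}m .$$
By (7), $\frac c2\|\bar\xi_i\|^2\le D_{i+1}$. Hence
$$\tfrac c2\|\xi_i\|^2\le\frac9{m^2}\,\omega_{i+1}D_{i+1}. \tag{8}$$

Now consider a frozen midpoint. By (7), or by definition if $n=b$, some $\bar w$ satisfies
$$D_n\ge C_n(\bar w,w_n)+S(z_n,\hat w_n)-U_n(z_n).$$
Add the corresponding inequality for the facing arm, and apply (1) and (4). This gives
$$\tfrac c2\|\xi_n\|^2\le D_n+D'_{n'}=\frac{\omega_nD_n+\omega'_{n'}D'_{n'}}{m^2}. \tag{9}$$
Sum (8) and (9), using that every term of $\Psi$ is nonnegative. ∎

**Proof of Theorem 3.** Consider a task numbered $i\ge b$. Its output minimizes the sum of $f_i$ and one term for each adjacent link. That term is $S$ if the link has a midpoint and $P$ otherwise.

For a link with midpoint $z$, defect $\xi$ and neighboring output $w'$, identity (1) and the Lipschitz property of the hat give, for every $u\in\mathbb R^d$,
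$$S(z,\hat u)-S(z,\hat w_i)\le P(u,w')-P(w_i,w')+c\|\xi\|\,\|u-w_i\|+\tfrac c2\|u-w_i\|^2 .$$
So every derivative of $F$ in a unit direction of block $i$ is at least $-c\sum\|\xi\|$, where the sum is over the at most two adjacent midpoints. By convexity in that block, $r_i\le c\sum\|\xi\|$.

Each midpoint touches two tasks. Lemmas 3–5 and (3) therefore yield
$$\sum_tr_t^2\le4c^2\sum\|\xi\|^2\le\frac{80c}{m^2}\sum_{\rm cells}\Psi\le\frac{80\,c\Delta}{m^3\kappa^m}.$$

It remains to remove the term added in Step 0. A block subgradient of the modified objective has the form $g+2\eta w_t$, where $g$ is a block subgradient of the original one. The terms containing $w_t$ are nonnegative, and they sum to $\Delta_t$ at $w_t=0$. Convexity gives $\langle g,w_t\rangle\ge-\Delta_t$, so
$$\|g\|^2\le\|g+2\eta w_t\|^2+4\eta\Delta_t .$$
Summing over tasks adds at most $c\Delta m^{-3}\kappa^{-m}$. This proves the first claim.

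For the second claim, $\eta=0$ and every $\theta_i=1$. Replace each $\omega_i$ by $1$, which cannot increase $\Psi$, and sum over cells. The value functions telescope, and (1) gives
$$F(w)+\tfrac c2\sum\|\xi\|^2-\sum\mu\le\sum_{\rm cells}\Psi\le\Delta/m .$$
Here $\mu$ ranges over the values (4). These are minima of disjoint groups of terms of $F$, and all terms of $F$ are nonnegative. Hence $\sum\mu\le\min F$. ∎

### B.4 Bound Comparison

We use one elementary fact. The subdifferential of $x\mapsto(-xx')_+$ is $\{x'_-\}$, $\{-x'_+\}$ or $[-x'_+,x'_-]$, according as $x$ is positive, negative or zero. Consequently $\partial_wP(w,w')$ is $c$-Lipschitz in $w'$ in Hausdorff distance.

**ADMM residuals.** Let $\lambda_1=0$, and let $(w^k,u^k,y^k)$ be the iterates of Algorithm 1 of [1], with penalty parameter $\rho$. The optimality conditions of its updates are
$$\nabla f_t(w_t^{k+1})+y_t^{k+1}=\rho(u_t^k-u_t^{k+1}),$$
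$$y_t^{k+1}\in\partial\big[P(u_{t-1}^{k+1},\cdot)+P(\cdot,u_{t+1}^k)\big](u_t^{k+1}).$$
They imply
$$\operatorname{res}(u^{k+1})\le L\|w^{k+1}-u^{k+1}\|+(\rho+c)\|u^{k+1}-u^k\| .$$
Theorems 1 and 2 therefore also bound this combination of its primal and dual residuals from below.

**The ADMM does not attain the optimal rate.** Let $\lambda=\lambda_1=0$, $T=2$ and $d=1$. Give both tasks the loss $\frac a2(w-\sqrt{\Delta/a})^2$. From the zero start, $y^k=0$ and
$$w_t^k=u_t^k=\sqrt{\Delta/a}\,\big(1-(1+a/\rho)^{-k}\big).$$
For a given $k\ge\rho/H$, the choice $a=\rho/k$ gives $\operatorname{res}(u^k)^2\ge2\exp(-2)\,\rho\Delta/k$.

**The case $c<\lambda$.** Each block is $2\lambda$-strongly convex, so simultaneous best response is a contraction with factor $c/\lambda$. Start from $w^0=0$. The first step needs no communication and has $\|w^1\|^2\le\Delta/\lambda$. After $R$ rounds,
$$\operatorname{res}(w^{R+1})^2\le4c^2\|w^{R+1}-w^R\|^2\le4c\Delta\,(c/\lambda)^{2R+1}.$$

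**The strict model.** Require $w_{t,j}w_{t+1,j}\ge0$ for all $t,j$. Each odd task minimizes its own $f_t$ and sends its signs to its neighbors. Each even task then minimizes $f_t$ under the resulting constraints. If these minima are attained, every task best responds after one round.
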